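# OPTIMAL BREAKDOWN AND BIAS IN NONLINEAR MEDIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The breakdown function of Stromberg and Ruppert gives the fraction of outliers needed to ruin a fitted value. We determine how large it can be, asymptotically, for estimators that are consistent whenever the errors have conditional median zero. It is at most the least probability that the true curve must cross to carry its value at $x$ to the edge of its range. Consider any model of finite VC dimension that is continuous on a $\sigma$-compact parameter space. One fitted curve attains the bound at every $x$ where the fitted value is identifiable and the range is open at that edge.

More is true if any two curves of the model are joined by a pointwise monotone path. A min–max of ordinary medians then has the least asymptotic maximum bias among all consistent estimators. This holds for every identifiable real parameter, every design, every continuous error law with unique median zero, and all but countably many contamination levels. For closed models of continuous curves, the path condition is also necessary. It holds for monotone-link, rational and four-parameter logistic models, and for positive exponential sums with bounded rates and design. Under smoothness and nondegeneracy conditions the estimator is asymptotically normal.

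KEY WORDS: Betweenness, Breakdown function, Maximum bias, Median regression, Regression depth.

## 1. INTRODUCTION

How much contamination can a nonlinear regression estimator withstand? Stromberg and Ruppert (1989, 1992) made this question independent of the parametrization by defining breakdown through the fitted values. They found that the least median of squares (LMS) and least trimmed squares (LTS) estimators have breakdown points near 1/2 for many unbounded regression functions. For bounded functions they obtained bounds that depend on the data, and an example in which 4 points out of 13 break down LMS. This leaves open whether such losses belong to the estimator or to the problem, and which estimator is best.

Later work supplied other definitions and studied particular estimators (Sakata and White 1995; Genton and Lucas 2003; Ghosh and Jana 2026; Ke and Avella Medina 2026). An optimality theory is harder to obtain, because the classical bound of 1/2 comes from regression equivariance, which nonlinear models generally lack. Davies and Gather (2005) knew of no nontrivial bound for a reasonable class of estimators that does not rest on equivariance. A logistic growth curve is one of their examples.

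The finer question of maximum bias has a similar history. Huber (1964) proved that the median is optimal for location. In linear regression, Martin, Yohai, and Zamar (1989) solved the problem within two classes of estimators, and Maronna and Yohai (1993) came within a factor of about two of the optimum. Adrover and Zamar (2004) treated median-based slopes for a straight line. In fully specified parametric families, minimum distance estimators also come within a factor of two (Donoho and Liu 1988; He and Simpson 1993). Depth and pairwise testing give bounds that are optimal up to constants in many models (Gao 2020; Baraud 2021). Such bounds do not locate a breakdown point, which is itself a constant.

We replace equivariance by consistency. The model is

$$y_i=h(x_i,\theta_0)+e_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $\theta_0\in\Theta$ and $x_i\in\mathcal X$. We call $h_\theta=h(\cdot,\theta)$ a *curve*, and we identify parameters that give the same curve. Fix a design distribution $Q$, which our estimators do not use. Let $\mathcal P(\theta)$ consist of the laws of $(X,Y)$ such that $X\sim Q$ and, given $X=x$, $Y$ has a continuous distribution with unique median $h(x,\theta)$. Thus the errors may be skewed and heteroscedastic. In probabilistic statements, the data $\chi_n=\{(x_i,y_i)\}$ are a random sample from some $P\in\mathcal P(\theta_0)$. Estimators and suprema are taken to be measurable.

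The target is a real function $t(\theta)$, for example a fitted value $h(x,\theta)$ or a coordinate of $\theta$. An estimator $T_n$ is *consistent* if $T_n\to t(\theta)$ in probability for every $\theta$ and every $P\in\mathcal P(\theta)$. Two conditions will recur.

**(V)** The sets $\{(x,y):y<h(x,\theta)\}$, $\theta\in\Theta$, have Vapnik–Chervonenkis (VC) dimension at most $d$, where $1\le d<\infty$.

**(I)** If $h_{\theta_j}\to h_\theta$ in $Q$-probability, then $t(\theta_j)\to t(\theta)$.

Section 2 bounds the bias and the breakdown function of every consistent estimator; see Theorem 1. Section 3 gives a fitted curve that attains the breakdown bound; see Theorem 2 and its corollary. Section 4 introduces the median fit, which attains the whole bias bound in models with monotone paths, and shows when this is possible; see Theorems 3 through 6. Section 5 returns to the models and data of Stromberg and Ruppert. Proofs are in the Appendix. Our guarantees hold in finite samples, but the optimality statements are asymptotic. We do not address computation.

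## 2. AN UPPER BOUND FOR THE BREAKDOWN FUNCTION

Let $D_n^m$ contain all data sets obtained from $\chi_n$ by replacing at most $m$ observations with arbitrary points of $\mathcal X\times\mathbb R$. The extreme values of an estimator under contamination are

$$T_n^+(\epsilon)=\sup_{\chi'\in D_n^{\lfloor n\epsilon\rfloor}}T_n(\chi'),\qquad T_n^-(\epsilon)=\inf_{\chi'\in D_n^{\lfloor n\epsilon\rfloor}}T_n(\chi').$$

Write $\bar t=\sup_\theta t(\theta)$, which may be infinite. The *upper breakdown point* of $T$ at $P$ is

$$\epsilon^+(T)=\inf\{\epsilon:\ \Pr(T_n^+(\epsilon)>c)\to1\text{ for every }c<\bar t\}.$$

The lower breakdown point $\epsilon^-(T)$ is obtained by changing the signs of $t$ and $T$. When $t=h(x,\cdot)$, these are the large-sample breakdown functions at $x$. It matters that $n\to\infty$ before $c\to\bar t$. Otherwise truncation at $\pm n$ would prevent breakdown at no cost (Davies and Gather 2005).

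Define the *crossing probability*

$$\kappa(\theta)=P\{Y\text{ lies strictly between }h(X,\theta_0)\text{ and }h(X,\theta)\}\le\tfrac12,$$

and put

$$t^+(\epsilon)=\sup\{t(\theta):\kappa(\theta)\le\epsilon\},\qquad t^-(\epsilon)=\inf\{t(\theta):\kappa(\theta)\le\epsilon\},$$

$$\kappa^+=\sup_{c<\bar t}\ \inf\{\kappa(\theta):t(\theta)>c\}.$$

Let $\kappa^-$ be the value of $\kappa^+$ for $-t$.

**Theorem 1**

Let $T$ be consistent, let $P\in\mathcal P(\theta_0)$, and let $0\le\epsilon'<\epsilon$. Then $\Pr(T_n^+(\epsilon)>c)\to1$ for every $c<t^+(\epsilon')$, and $\Pr(T_n^-(\epsilon)<c)\to1$ for every $c>t^-(\epsilon')$. Consequently

$$\epsilon^+(T)\le\kappa^+\le\tfrac12,\qquad \epsilon^-(T)\le\kappa^-\le\tfrac12 .$$

The proof is a total variation argument of the kind used by Huber (1964) and He and Simpson (1993). No group is involved. The main task is to attain these bounds.

Remark: Theorem 1 does not cover estimators, such as LMS and LTS, whose consistency needs further assumptions on the errors. If the errors are symmetric and unimodal, however, such assumptions can at most double the breakdown bound. Changing $\theta_0$ to $\theta$ while keeping the error law moves $P$ by

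$$P\{|e|<|h_\theta(X)-h_{\theta_0}(X)|/2\}\le2\kappa(\theta)$$

in total variation. The same proof therefore gives $\epsilon^\pm(T)\le2\kappa^\pm$ for any estimator that is consistent under that one error law.

## 3. BREAKDOWN PROPERTIES OF A WEIGHTED DEEPEST FIT

For $a,b,\theta\in\Theta$ we use the following notation:

$r_i(\theta)\equiv y_i-h(x_i,\theta)$.

$s_i\equiv\operatorname{sgn}\{h(x_i,b)-h(x_i,a)\}$.

$K(a,\theta)\equiv\#\{i:r_i(a)r_i(\theta)<0\}$, the number of observations strictly between two curves.

$M(a,b;\theta)\equiv\#\{i:s_ir_i(\theta)<0\}-\#\{i:s_i\ne0,\ s_ir_i(\theta)\ge0\}$.

$\Xi(a)\equiv\max_b\{-M(a,b;a)\}$.

Think of a curve moving from $h_a$ toward $h_b$. When it is at $h_\theta$, the number $M(a,b;\theta)$ is the majority by which the observations lie behind it. The *imbalance* $\Xi(a)$ is a nonnegative integer. In linear regression it is, apart from ties, $n$ minus twice the regression depth of Rousseeuw and Hubert (1999); see Mizera (2002) for general notions of depth.

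Sampling error enters our bounds only through

$$\xi_n=\frac{\Xi(\theta_0)}{2n}+\sup_\theta\left|\frac{K(\theta_0,\theta)}n-\kappa(\theta)\right|,$$

computed from the uncontaminated data. Under (V), $E\xi_n\le C_0\sqrt{d/n}$ for a universal constant $C_0$; see Lemma 2.

The deepest fit, which minimizes $\Xi$, has breakdown point below 1/2 even in linear regression (Van Aelst and Rousseeuw 2000). A weight repairs this. Given $w:\Theta\to\{1,2,\dots\}$, let $\tilde\theta$ minimize $w(\theta)\Xi(\theta)$. The minimum exists because the criterion is a nonnegative integer.

**Theorem 2**

Take any model, any data $\chi_n$ and any $\theta_0$. Compute $K$ and $\Xi$ from $\chi_n$, and compute $\tilde\theta$ from any element of $D_n^m$. Then

$$K(\theta_0,\tilde\theta)\le\left(1+\frac{w(\theta_0)}{w(\tilde\theta)}\right)\left(m+\frac{\Xi(\theta_0)}2\right). \tag{3.1}$$

**Corollary 1**

Assume (V). Let $\Theta$ be the union of compact sets $\Theta_1\subset\Theta_2\subset\cdots$, and take $w(\theta)=\min\{j:\theta\in\Theta_j\}$. For every continuous $t$ satisfying (I), the estimator $t(\tilde\theta)$ is consistent. At every $P\in\mathcal P(\theta_0)$, its upper breakdown point is $\kappa^+$ if $t$ has no maximum, and its lower breakdown point is $\kappa^-$ if $t$ has no minimum.

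The estimate $\tilde\theta$ does not depend on $t$. One fitted curve therefore has the largest possible breakdown function at all $x$ for which $h(x,\cdot)$ meets these conditions. The proof also shows that, for $\epsilon<\kappa^+$, there is a $c<\bar t$ with $\Pr(T_n^+(\epsilon)\le c)\to1$. So below the bound, finite-sample breakdown has probability tending to zero as well.

Remark: Under (V) and (I), the bias bound of Theorem 1 is sharp at each single $P$. Take $w(\theta_0)=1$ and $w=j$ elsewhere. By (3.1), the resulting estimator is consistent, and at $P$ it satisfies $\kappa(\tilde\theta)\le(1+1/j)(\epsilon+\xi_n)$. This estimator favors $\theta_0$. We next ask whether one estimator can attain the bound at all $P$.

## 4. BREAKDOWN AND BIAS PROPERTIES OF THE MEDIAN FIT

Say that $\theta$ is *between* $a$ and $b$ if, for every $x$, $h(x,\theta)$ lies in the closed interval with endpoints $h(x,a)$ and $h(x,b)$. Let $\operatorname{Med}(a,b)$ be the set of those $\theta$ between $a$ and $b$ that minimize

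$$\lambda(a,b;\theta)=\max\{0,\ M(a,b;\theta)1(\theta\ne a),\ M(b,a;\theta)1(\theta\ne b)\}.$$

This set is nonempty and symmetric in $a$ and $b$. Define

$$J(a)=\{t(\theta):\theta\in\operatorname{Med}(a,b)\text{ for some }b\},$$

$$L=\sup_a\ \inf J(a),\qquad U=\inf_a\ \sup J(a). \tag{4.1}$$

Any two sets $J(a)$ and $J(b)$ intersect, so $L\le U$ in the extended real line. A *median fit* of $t$ is any value in $[L,U]$.

The median fit has no tuning constants. It is invariant to reparametrization, and to increasing transformations applied to both $y$ and $h$. For the location model, $[L,U]$ is the interval of sample medians. Formula (4.1) is analogous to the min–max formula for isotonic median regression (Robertson and Waltman 1968), with pairs of curves in place of blocks of observations.

The following *betweenness condition* governs its performance.

**(B)** For all $a,b\in\Theta$ there is a map $\pi:[0,1]\to\Theta$, with $\pi(0)=a$ and $\pi(1)=b$, such that $z\mapsto h(x,\pi(z))$ is continuous and monotone for every $x$.

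The direction of monotonicity may depend on $x$. The condition comes from Chebyshev approximation. It is a weak form of the betweenness property of Dunham (1969), and is also called monotone path-connectedness (Alimov 2013). Under (B), one finds an element of $\operatorname{Med}(a,b)$ by stopping the moving curve when it has passed half of the observations at which $h_a\ne h_b$.

**Theorem 3**

Let $C=1$ if (B) holds and $C=2$ otherwise. Take any $t$, any data $\chi_n$ and any $\theta_0$. A median fit computed from any element of $D_n^m$ lies between the infimum and the supremum of $t$ over

$$\{\theta:K(\theta_0,\theta)\le C(m+\Xi(\theta_0)/2)\}, \tag{4.2}$$

where $K$ and $\Xi$ refer to $\chi_n$. For a sample from $P\in\mathcal P(\theta_0)$ it follows that, simultaneously for all $t$ and $\epsilon$,

$$t^-(C(\epsilon+\xi_n))\le T_n^-(\epsilon)\le T_n^+(\epsilon)\le t^+(C(\epsilon+\xi_n)). \tag{4.3}$$

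**Corollary 2**

Under (B), (V) and (I), the median fit is consistent. At every $P\in\mathcal P(\theta_0)$ its breakdown points are $\kappa^+$ and $\kappa^-$. Moreover, $T_n^\pm(\epsilon)\to t^\pm(\epsilon)$ in probability at every $\epsilon>0$ where the monotone functions $t^\pm$ are continuous.

By Theorem 1, outliers can move every consistent estimator at least this far, in both directions. Thus Huber's optimality theorem for the median extends to these models with no loss in the constant, and without knowledge of $\theta_0$, $Q$, the error law or $\epsilon$.

We now show that the constants in Theorem 3 cannot be improved when (B) fails. Say that an estimator has *factor* $C$ if, for all $\theta_0$, all $P\in\mathcal P(\theta_0)$ and all $\epsilon,\eta>0$,

$$\Pr\{t^-(C\epsilon+\eta)-\eta\le T_n^-(\epsilon)\le T_n^+(\epsilon)\le t^+(C\epsilon+\eta)+\eta\}\to1 .$$

We need a closedness condition.

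**(R)** $\mathcal X$ is a metric space whose nonempty open sets have positive $Q$-measure, and all curves are continuous. Any sequence of curves that converges in $Q$-probability to a finite function converges pointwise to a curve.

For a design on $N$ points, (R) says that the vectors of fitted values form a closed subset of $\mathbb R^N$.

**Theorem 4**

Assume (V) and (R). If (B) holds, every fitted value has an estimator with factor 1. If (B) fails, there is an $x$ for which no estimator of $h(x,\theta)$ has a factor less than 2.

Remark: A closed subset of $\mathbb R^N$ has property (B) exactly when it is a *sun* for the maximum norm (Berens and Hetzelt 1984). On a finite design, the closed models whose fitted values all have uniformly least biased estimators are therefore the suns of approximation theory.

Remark: Median fits at different $x$ need not lie on one curve, and this cannot be avoided. Take three equally likely design points and the model $h_1+h_2+h_3=0$. Let $Y$ be uniform on $[-1-\delta,1-\delta]$ at each point, with $\delta>0$ small. Shifting the $j$th conditional law up by $3\delta$ gives a law in the model, at total variation distance $\delta/2$. At that law, the target $h_j$ has $t^-(\delta/2)=\delta/2$. Hence estimators of $h_1,h_2,h_3$ with factor 1 are all positive with probability tending to one, and cannot sum to zero.

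The median fit also has the limiting form of an ordinary median.

**Theorem 5**

Assume (B) and (V), and let $\theta_0$ be interior to $\Theta\subset\mathbb R^p$. Suppose that

(1) $h_{\theta_j}\to h_{\theta_0}$ in $Q$-probability implies $\theta_j\to\theta_0$;

(2) $E|h_{\theta_0+\delta}-h_{\theta_0}-\dot h^T\delta|=o(\|\delta\|)$ for an integrable $\dot h(X)$ with $Q(\dot h^Tv=0)=0$ for all $v\ne0$;

(3) the conditional error densities $f_x$ are uniformly bounded, and each is continuous and positive at 0;

(4) $t$ is differentiable at $\theta_0$, with gradient $c\ne0$.

Put $\omega(x)=2f_x(0)$, and let $v$ attain $\gamma=\max_{v\neq0}c^Tv/E[\omega|\dot h^Tv|]$. On uncontaminated data,

$$\sqrt n\,\{T_n-t(\theta_0)\}=\frac\gamma{\sqrt n}\sum_{i=1}^n\operatorname{sgn}(\dot h(x_i)^Tv)\operatorname{sgn}(e_i)+o_P(1),$$

so the limiting distribution is $N(0,\gamma^2)$.

Next we verify (B) for standard models.

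**Theorem 6**

The following models satisfy (B) and (V).

(a) $h=g(x,A(x,\theta)/B(x,\theta))$, where $\Theta\subset\mathbb R^p$ is convex, $A$ and $B$ are affine in $\theta$, $B>0$, and $g(x,\cdot)$ is continuous and monotone.

(b) $h=\theta_1+\theta_2/(1+e^{-\alpha-\beta x})$, with $x,\theta_1,\alpha\in\mathbb R$ and $\theta_2,\beta>0$, and its submodels with one or both asymptotes fixed.

(c) $h=\sum_{j=1}^k\alpha_je^{\beta_jx}$, where $\alpha_j\ge0$, the $\beta_j$ range over a compact interval $[\beta_-,\beta_+]$, and $\mathcal X$ is a compact interval.

Part (a) is the classical example of betweenness. The proof of (c) uses standard zero-counting methods for exponential sums; see Braess (1986).

Application: Part (a) contains linear regression, the Michaelis–Menten model $Vx/(K+x)$, and the models $g(\alpha+\beta x)$ with continuous monotone $g$. Part (b) is the usual increasing dose–response curve. Multiplying (c) by $e^{-x^2}$ gives sums of $k$ Gaussian peaks of known common width. In contrast, the fixed-height peak $\exp\{-(x-\theta)^2\}$, with $x,\theta\in[0,1]$, violates (B). Two such curves meet at a point through which no third curve passes.

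## 5. AN EXAMPLE

Consider $h(x,\theta)=g(\alpha+\beta x)$, with $x\in\mathbb R$ and $\theta=(\alpha,\beta)\in\mathbb R^2$. Let $g$ be continuous and strictly increasing, with limits $\underline g$ and $\bar g$ that may be infinite.

**Theorem 7**

(a) If $Q$ has no atoms, the largest upper breakdown function of a consistent estimator is

$$\kappa^+(x)=\frac12-\sup_H\,\{P(X\in H,\,Y\ge\bar g)+P(X\notin H,\,Y\le\underline g)\}, \tag{5.1}$$

where $H$ ranges over closed half-lines containing $x$. For $\kappa^-(x)$, interchange the events $Y\ge\bar g$ and $Y\le\underline g$. Both the median fit and the estimator of Corollary 1 attain these values.

(b) If the $x_i$ are distinct and $\underline g<y_i<\bar g$ for all $i$, then replacing $m<(n-2)/2$ observations cannot break down the median fit at any $x$.

So the optimum falls below 1/2 only because of responses outside the range of $g$. For exponential growth, for instance,

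$$\kappa^-(x)=\tfrac12-P(Y\le0),\qquad \kappa^+(x)=\tfrac12-\max\{P(X<x,Y\le0),\,P(X>x,Y\le0)\}.$$

The logistic data of Stromberg and Ruppert (1989) consist of 13 observations with distinct design points and responses in $(0,1)$. They break down LMS by moving four observations. By (b), the median fit survives the replacement of any five. The loss in their example is due to the estimator.

## APPENDIX: PROOFS

A prime on $M$, $\Xi$, $\lambda$, $\operatorname{Med}$ or $J$ means that it is computed from the contaminated data.

**Proof of Theorem 1**

We use a coupling fact. If two laws are at total variation distance less than $\epsilon$, samples from them can be constructed to differ in at most $\lfloor n\epsilon\rfloor$ places, with probability tending to one. To see this, couple each pair of observations maximally and apply the law of large numbers.

Fix $\theta$ with $\kappa(\theta)<\epsilon$, and put $k(x)=|P(Y\le h(x,\theta)\mid X=x)-1/2|$. Then $Ek(X)=\kappa(\theta)$. Given $X=x$, one side of $h(x,\theta)$ has mass $1/2+k(x)$. Scale that side down to mass 1/2. Spread the removed mass uniformly over the unit interval adjacent to $h(x,\theta)$ on the other side. Finally, mix with $N(h(x,\theta),1)$, giving the normal law a weight $\eta\in(0,\epsilon-\kappa(\theta))$.

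The resulting law belongs to $\mathcal P(\theta)$ and is within $\kappa(\theta)+\eta<\epsilon$ of $P$. Under it, $T_n\to t(\theta)$ in probability. By coupling, $\Pr(T_n^+(\epsilon)>c)\to1$ for $c<t(\theta)$, and $\Pr(T_n^-(\epsilon)<c)\to1$ for $c>t(\theta)$. This gives the first assertions.

If $\epsilon>\kappa^+$, then for every $c<\bar t$ some $\theta$ has $t(\theta)>c$ and $\kappa(\theta)<\epsilon$. Thus $\epsilon^+(T)\le\kappa^+$. The bound on $\epsilon^-(T)$ follows by changing signs. □

**Lemma 1**

(i) $M(a,b;\theta)+M(b,a;\theta)\le0$.

(ii) Replacing $m$ observations changes $M$ and $\Xi$ by at most $2m$.

(iii) If $\theta$ is between $a$ and $b$, then $M(a,b;\theta)\ge2K(a,\theta)-\Xi(a)$.

*Proof.* Each observation contributes 0 or $-2$ to the sum in (i). It contributes $-1$, 0 or 1 to $M$, which gives (ii). In (iii), $s_ir_i(\theta)\le s_ir_i(a)$, so no contribution decreases in passing from $M(a,b;a)$ to $M(a,b;\theta)$. An observation counted by $K(a,\theta)$ has $s_ir_i(\theta)<0<s_ir_i(a)$, and its contribution increases by 2. Finally, $M(a,b;a)\ge-\Xi(a)$. □

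We need two standard facts about $\mathbb G_n=\sqrt n(P_n-P)$, where $P_n$ is the empirical law. Let the functions in $\mathcal F$ be given by one fixed polynomial in the indicators of several sets, each set ranging over a class of VC dimension at most $d$. The classes may depend on $n$. Then

$$E\sup_{f\in\mathcal F}|\mathbb G_nf|\le\text{const}\cdot\sqrt d, \tag{A.1}$$

$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\ E\sup\{|\mathbb G_nf|:f\in\mathcal F,\ Pf^2\le\eta\}=0. \tag{A.2}$$

See van der Vaart and Wellner (1996, Theorems 2.6.4 and 2.14.1; 2011).

Under (V), the sets $\{y>h_\theta(x)\}$ also have dimension at most $d$, as one sees by lowering the points of a shattered set slightly. For fixed $a$, so do the sets $\{x:h_b(x)>h_a(x)\}$ and $\{x:h_b(x)<h_a(x)\}$, which are traces on the graph of $h_a$.

**Lemma 2**

Under (V), $E\xi_n\le C_0\sqrt{d/n}$. In any model, $\kappa(\theta_j)\to0$ implies $h_{\theta_j}\to h_{\theta_0}$ in $Q$-probability.

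*Proof.* Almost surely no $e_i$ is zero, and then $-M(\theta_0,b;\theta_0)=\sum_is_i\operatorname{sgn}(e_i)$ for all $b$. The summands have mean zero. Apply (A.1) to them and to the indicators that define $K$.

If $\kappa(\theta_j)\to0$, every subsequence has a further subsequence along which $P(Y\le h_{\theta_j}(X)\mid X)\to1/2$ almost surely. Uniqueness of the conditional median gives the second assertion. □

**Proof of Theorem 2**

By parts (iii), (ii) and (i) of Lemma 1, in that order,

$$2K(\theta_0,\tilde\theta)-\Xi(\theta_0)\le M(\theta_0,\tilde\theta;\tilde\theta)\le2m-M'(\tilde\theta,\theta_0;\tilde\theta)\le2m+\Xi'(\tilde\theta).$$

By the definition of $\tilde\theta$,

$$w(\tilde\theta)\Xi'(\tilde\theta)\le w(\theta_0)\Xi'(\theta_0)\le w(\theta_0)\{\Xi(\theta_0)+2m\}.$$

Together these give (3.1). □

**Proof of Corollary 1**

By (3.1), uniformly over $D_n^{\lfloor n\epsilon\rfloor}$,

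$$\kappa(\tilde\theta)\le\{1+w(\theta_0)/w(\tilde\theta)\}(\epsilon+\xi_n). \tag{A.3}$$

Taking $\epsilon=0$ and using Lemma 2 and (I) gives consistency.

Let $\epsilon<\epsilon'<\kappa^+$. Choose $c<\bar t$ such that $t(\theta)>c$ implies $\kappa(\theta)>\epsilon'$. Choose $j$ with $\{1+w(\theta_0)/j\}\epsilon<\epsilon'$. By (A.3), with probability tending to one, every contaminated estimate satisfies either $\tilde\theta\in\Theta_j$ or $\kappa(\tilde\theta)\le\epsilon'$. Hence

$$t(\tilde\theta)\le\max\Big\{c,\ \max_{\Theta_j}t\Big\}<\bar t,$$

where the last inequality holds because $t$ has no maximum on $\Theta$. The upper breakdown point is thus at least $\kappa^+$, and Theorem 1 gives equality. Apply the same argument to $-t$. □

**Proof of Theorem 3**

Claim: Under (B), the minimum of $\lambda(a,b;\cdot)$ is zero for every data set and all $a,b$.

Let $N=\#\{i:s_i\ne0\}$, and along the path $\pi$ put

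$$N_-(z)=\#\{i:s_ir_i(\pi(z))<0\},\qquad N_+(z)=\#\{i:s_ir_i(\pi(z))>0\}.$$

Then $M(a,b;\pi(z))=2N_-(z)-N$ and $M(b,a;\pi(z))=2N_+(z)-N$. Each $s_ir_i(\pi(z))$ is continuous and nonincreasing. So $N_-$ is nondecreasing and left-continuous, and $N_+$ is right-continuous.

Let $z^*=\sup\{z:N_-(z)\le N/2\}$, with $z^*=0$ if the set is empty. If $z^*>0$, then $N_-(z^*)\le N/2$. If $z^*<1$, then $N_+(z)<N/2$ for all $z>z^*$, so $N_+(z^*)\le N/2$. Hence $\lambda(a,b;\pi(z^*))=0$, which verifies the claim.

Now let $\theta\in\operatorname{Med}'(\theta_0,b)$. If $\theta=\theta_0$, it belongs to (4.2). Otherwise Lemma 1 gives

$$2K(\theta_0,\theta)\le\Xi(\theta_0)+2m+M'(\theta_0,b;\theta)\le\Xi(\theta_0)+2m+\lambda'(\theta_0,b;\theta).$$

Under (B) the last term is zero. In any model it is at most

$$\lambda'(\theta_0,b;\theta_0)\le\max\{0,-M'(\theta_0,b;\theta_0)\}\le\Xi(\theta_0)+2m.$$

So $\theta$ belongs to (4.2) in both cases. Since $\inf J'(\theta_0)\le L\le U\le\sup J'(\theta_0)$, the first assertion follows. Every $\theta$ in (4.2) has $\kappa(\theta)\le C(m/n+\xi_n)$, which gives (4.3). □

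**Proof of Corollary 2**

By Lemma 2 and (I), $t^\pm(\epsilon)\to t(\theta_0)$ as $\epsilon\to0$. So (4.3) with $\epsilon=0$ gives consistency. If $\epsilon<\epsilon'<\kappa^+$, then $T_n^+(\epsilon)\le t^+(\epsilon')<\bar t$ with probability tending to one, and likewise for $-t$. The remaining assertions follow on combining (4.3) with Theorem 1. □

**Lemma 3**

Assume (V) and (R).

(i) Let $u,v,f_1,f_2,\dots$ be curves. Suppose the distance from $f_j(X)$ to the interval with endpoints $u(X)$ and $v(X)$ tends to zero in probability. Then a subsequence converges pointwise to a curve between $u$ and $v$.

(ii) If every two distinct curves have a third curve between them, then (B) holds.

*Proof.* Put $\rho(u,v)=E|\arctan u(X)-\arctan v(X)|$. The curves are continuous and $Q$ charges all open sets. Hence $\rho$ is a metric, and $f$ is between $u$ and $v$ exactly when $\rho(u,f)+\rho(f,v)=\rho(u,v)$.

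By (V), the model is totally bounded for $\rho$ (van der Vaart and Wellner 1996, Theorem 2.6.7). In (i), a subsequence of $\arctan f_j$ therefore converges almost everywhere. The corresponding limit of $f_j$ is almost everywhere between $u$ and $v$, so it is finite. Now (R) proves (i).

By (i), the curves between $u$ and $v$ form a compact metric space. We apply the theorem of Menger (1928): if every two distinct points of a complete metric space have a third point metrically between them, then any two points are joined by an isometric image of an interval. Along this path each curve is between all earlier and later ones, so the path is monotone at each $x$. It is continuous at each $x$ by (R). □

**Proof of Theorem 4**

The first assertion follows from (4.3) and Lemma 2. Suppose (B) fails. By Lemma 3 there are curves $u\ne v$ with no third curve between them. Put $\nu=Q(u\ne v)>0$. Fix $x_0$ with, say, $u(x_0)<v(x_0)$, and let $t=h(x_0,\cdot)$.

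For $0<q<1/4$ we define two laws $P_u$ and $P_v$. Where $u(x)<v(x)$, both are conditionally uniform on each of

$$[u(x)-q,\,u(x)],\qquad[u(x),\,v(x)],\qquad[v(x),\,v(x)+q].$$

The three masses are $(1/2,\ q,\ 1/2-q)$ under $P_u$ and $(1/2-q,\ q,\ 1/2)$ under $P_v$. Where $u(x)>v(x)$, use the mirror image. Where $u(x)=v(x)$, both laws are uniform on $[u(x)-q,u(x)+q]$. The unique conditional medians are $u$ and $v$, respectively. The law $\bar P=(P_u+P_v)/2$ is at distance $q\nu/2$ from each.

Given $C<2$, choose $c_1>1/2$ and $c_2<1$ with $Cc_1<c_2$. Let $\kappa_u$ denote crossing probability under $P_u$.

Claim: If $q\to0$ and the curves $f_q$ satisfy $\kappa_u(f_q)\le c_2q\nu$, then $f_q(x_0)\to u(x_0)$.

Wherever $f_q$ is farther than $q$ from the interval between $u$ and $v$, the conditional crossing probability is at least 1/4. That set therefore has $Q$-measure at most $4q$. By Lemma 3(i), each subsequence has a further subsequence converging pointwise to $u$ or to $v$. If the limit were $v$, then

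$$\frac{\kappa_u(f_q)}q\ \ge\ \int_{u\ne v}\min\left\{1,\left(\frac{f_q-u}{v-u}\right)_+\right\}dQ\ \to\ \nu,$$

contrary to $c_2<1$. This verifies the claim. The same claim holds with $u$ and $v$ interchanged.

Fix a small $q$ and put $\epsilon=c_1q\nu$. For small $\eta$ the two claims give

$$t_u^+(C\epsilon+\eta)+\eta<t_v^-(C\epsilon+\eta)-\eta,$$

where the subscripts indicate the law. Since $\epsilon>q\nu/2$, the coupling fact applies to $\bar P$ and each of $P_u,P_v$. Under $\bar P$, an estimator with factor $C$ would be at most the left side and at least the right side, with probability tending to one. This is impossible. □

**Proof of Theorem 5**

Put $G_\theta(x)=2P(Y\le h_\theta(x)\mid X=x)-1$, so that $E|G_\theta|=2\kappa(\theta)$. By (2), (3) and dominated convergence,

$$E|G_\theta-\omega\dot h^T(\theta-\theta_0)|=o(\|\theta-\theta_0\|). \tag{A.4}$$

Let $s^*=\operatorname{sgn}(\dot h^Tv)$. By (2), the norm $u\mapsto E[\omega|\dot h^Tu|]$ is differentiable at $v$. The first-order condition for the maximum defining $\gamma$ is

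$$E[s^*\omega\dot h]=c/\gamma. \tag{A.5}$$

Write $Z_n(s)=n^{-1/2}\sum_i s(x_i)\operatorname{sgn}(e_i)$.

Fix $R>0$ and put $a=\theta_0-Rv/\sqrt n$. Consider any $b$ and any $\theta\in\operatorname{Med}(a,b)$ with $\theta\ne a$. All error terms below are uniform in $b$ and $\theta$. Let $s=\operatorname{sgn}(h_b-h_a)$, and write $-M(a,b;\theta)=nP_n\phi_{s,\theta}$. The function $\phi_{s,\theta}$ equals $s(X)\operatorname{sgn}(Y-h_\theta(X))$ almost surely, so $P\phi_{s,\theta}=-E[sG_\theta]$. By the claim in the proof of Theorem 3, $M(a,b;\theta)\le0$. That is,

$$\sqrt n\,E[sG_\theta]\le\mathbb G_n\phi_{s,\theta}. \tag{A.6}$$

Since $\theta$ is between $a$ and $b$, we have $s(G_\theta-G_a)=|G_\theta-G_a|$, and hence

$$E[sG_\theta]=E|G_\theta-G_a|+E[sG_a]. \tag{A.7}$$

The right side of (A.7) is at least $2\kappa(\theta)-4\kappa(a)$. Thus (A.1), (A.4) and (A.6) give $\kappa(\theta)=O_P(n^{-1/2})$. By Lemma 2, (1) and (A.4), $\delta=\sqrt n(\theta-\theta_0)=O_P(1)$. Also $P(\phi_{s,\theta}-\phi_{s,\theta_0})^2\le4\kappa(\theta)$, so (A.2) gives $\mathbb G_n\phi_{s,\theta}=Z_n(s)+o_P(1)$.

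Now use $|G_\theta-G_a|\ge s^*(G_\theta-G_a)$ in (A.7). By (A.4) and (A.5),

$$\sqrt n\,E[sG_\theta]\ge c^T\delta/\gamma+R\,H(s)+o_P(1),\qquad H(s)=E\big[|s-s^*|\,\omega\,|\dot h^Tv|\big].$$

Combining this with (A.6),

$$c^T\delta/\gamma\le Z_n(s^*)+W_n(R)+o_P(1),\qquad W_n(R)=\sup_s\{Z_n(s-s^*)-R\,H(s)\}.$$

Because $\omega|\dot h^Tv|>0$ almost surely, $H$ is bounded away from zero on $\{s:E|s-s^*|\ge\eta\}$ for each $\eta>0$. Use (A.1) on that set and (A.2) on its complement. It follows that, for every $\eta'>0$,

$$\lim_{R\to\infty}\ \limsup_n\ \Pr(W_n(R)>\eta')=0.$$

The omitted point $\theta=a$ has $c^T\delta=-Rc^Tv$, which tends to $-\infty$ with $R$. Since $U\le\sup J(a)$ for every $R$, condition (4) gives

$$\sqrt n\{U-t(\theta_0)\}\le\gamma Z_n(s^*)+o_P(1).$$

Applying this to $-t$ gives $\sqrt n\{L-t(\theta_0)\}\ge\gamma Z_n(s^*)-o_P(1)$. The theorem follows because $L\le T_n\le U$. □

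**Proof of Theorem 6**

Zeros are counted with multiplicity. We use two classical rules (Pólya and Szegő 1976, Part V). By Descartes' rule, a nonzero exponential sum has no more real zeros than there are sign changes in its coefficients, ordered by rate. A nonzero sum $\sum_j p_j(x)e^{\beta_jx}$ with polynomials $p_j$ has at most $\sum_j(1+\deg p_j)-1$ real zeros.

Suppose that distinct continuous curves on an interval meet at most $r$ times. Then (V) holds, because the two alternating patterns on $r+2$ shattered points would give $r+1$ crossings. The zero counts below thus establish (V) in (b) and (c).

*Part (a).* Along a segment in $\Theta$, a ratio of affine functions with positive denominator is continuous and monotone. This gives (B). For fixed $(x,y)$, the set $\{\theta:y<h(x,\theta)\}$ is empty, is all of $\Theta$, or is cut from $\Theta$ by a half-space. Hence $n$ points produce $O(n^p)$ patterns, which gives (V).

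*Part (b).* Regard the curves as continuous, strictly increasing functions on $[-\infty,\infty]$. The curves with rate $\beta$ are exactly the functions $\mu(e^{\beta x})$, where $\mu$ is an increasing Möbius map with no pole in $[0,\infty]$.

Let $f$ and $f^*$ have rates $\beta<\beta^*$, and put $D=f^*-f$. Up to a positive factor, $D'$ equals

$$c\cosh\{(\alpha+\beta x)/2\}-\cosh\{(\alpha^*+\beta^*x)/2\}$$

for some $c>0$. This has at most two zeros and is negative near $\pm\infty$. By Rolle's theorem, $D$ has at most three zeros in $[-\infty,\infty]$, where infinite zeros are counted once.

If there are three zeros, Rolle's theorem accounts for all zeros of $D'$. Then $D$ is positive for large $x$ if $+\infty$ is a zero, and negative for large $x$ otherwise. In particular,

$$\text{if }D\text{ has three zeros, they determine its sign everywhere.} \tag{A.8}$$

Step 1: If $D$ has at most two zeros, we can move $f$ monotonically toward $f^*$, at fixed rate, so as to increase their number.

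Let $y_j$ be the values of $f$ at the zeros, repeated by multiplicity. Put $q(y)=\pm\prod_j(y-y_j)$, with the sign chosen so that $q(f(x))$ has the sign of $D(x)$. If $D(x)\ne0$, then $f(x)$ and $f^*(x)$ lie in the same component of $\{q\ne0\}$, because both curves are strictly increasing. The flow $\Phi_z$ of $\dot y=q(y)$ carries $f(x)$ to $f^*(x)$ in time

$$\tau(x)=\int_{f(x)}^{f^*(x)}\frac{dy}{q(y)}\in(0,\infty).$$

At a finite simple zero, $\tau$ tends to $\log(f^{*\prime}/f')/q'(y_j)$. At a double zero it tends to $\pm D''/(2f'^2)$. Both limits are nonzero, hence positive. At an infinite zero $\tau\to\infty$, because $(f^*-y_j)/(f-y_j)\to0$. So the extended function $\tau$ attains a finite minimum $\tau_0>0$ at some $x_0\in[-\infty,\infty]$.

Since $\deg q\le2$, the maps $\Phi_z$ are increasing Möbius maps. For $0\le z\le\tau_0$, the function $\Phi_z\circ f$ moves monotonically and stays between $f$ and $f^*$. It is thus bounded, and is a curve with rate $\beta$. The old zeros persist with at least their old multiplicities, since $\Phi_z$ fixes each $y_j$ and has derivative 1 at a double root.

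For $\Phi_{\tau_0}\circ f$, the passage time is $\tau-\tau_0$, which vanishes at $x_0$. Either $x_0$ is a new zero or, by the limit formulas above, its multiplicity has increased.

Step 2: After at most three such moves, $D$ has three zeros. They impose three interpolation conditions. For each $\ell\in[\beta,\beta^*]$ there is a unique Möbius map $\mu_\ell$ such that $f_\ell(x)=\mu_\ell(e^{\ell x})$ meets these conditions. It preserves orientation and depends continuously on $\ell$.

Let $\Lambda$ be the set of $\ell$ for which $\mu_\ell$ has no pole in $[0,\infty]$. It is relatively open and contains $\beta$ and $\beta^*$. By (A.8), $f_{\ell'}-f_\ell$ has the sign of $D$ whenever $\ell<\ell'$ are in $\Lambda$. So all $f_\ell$ with $\ell\in\Lambda$ lie between $f$ and $f^*$, and their limits have no pole in $[0,\infty]$. Hence $\Lambda$ is closed, and equals $[\beta,\beta^*]$. The path $\ell\mapsto f_\ell$ is monotone and ends at $f^*$.

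If $\beta=\beta^*$, count zeros at $\pm\infty$ with their multiplicities in the local variable $e^{\mp\beta x}$, and treat them as finite zeros. Step 1 then ends with $f=f^*$, since Möbius maps that agree three times coincide.

All these paths are monotone at $\pm\infty$ as well. A common asymptote is therefore preserved, which covers the submodels.

*Part (c).* We may take both intervals to be nondegenerate. Write a curve as $h_\mu(x)=\int e^{\beta x}d\mu(\beta)$, where $\mu\ge0$ has at most $k$ atoms. Condition (B) does not involve $Q$, so take $Q$ uniform. Convergence in probability to a finite function bounds the total masses, and (R) follows by compactness. By Lemma 3, it suffices to find a third curve between distinct curves $h_\mu$ and $h_\nu$.

Let $\mu$ have $i$ atoms inside $(\beta_-,\beta_+)$ and $j$ atoms at the endpoints, and put $p=2i+j$. The $p$ *free parameters* of $\mu$ are its masses and its interior rates. The derivatives of $h_\mu$ in these parameters span a $p$-dimensional space whose nonzero elements have at most $p-1$ zeros. Hence any $p$ Hermite interpolation conditions have a nonsingular Jacobian in the free parameters.

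Let $D=h_\nu-h_\mu$ have $r$ real zeros. Negative coefficients of $\nu-\mu$ occur only at atoms of $\mu$. An interior atom accounts for at most two sign changes, and an endpoint atom for at most one. So $r\le p$.

If $r=p$, all these sign changes occur. The leading coefficient is then negative if $\beta_+$ is an atom of $\mu$, and positive otherwise. In that case the sign of $D$ near $+\infty$ depends only on $\mu$.

Case 1: $r<p$. Add $p-1-r$ new points outside $\mathcal X$ to the zeros of $D$, obtaining a multiset $Z$. By the inverse function theorem, the free parameters can be varied along a smooth family $\mu_\eta$, with $\mu_0=\mu$, such that $h_{\mu_\eta}-h_\mu$ vanishes on $Z$ and has a nonzero $\eta$-derivative $G$ at 0. The zeros of $G$ are exactly $Z$. Therefore

$$\frac{h_{\mu_\eta}-h_\mu}{\eta D}\to\frac GD$$

uniformly on $\mathcal X$, with removable singularities filled in, and the limit has no zero there. For small $\eta$ of the appropriate sign,

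$$0<(h_{\mu_\eta}-h_\mu)/D<1\quad\text{on }\mathcal X. \tag{A.9}$$

Case 2: $r=p$. If $j>0$, move an endpoint atom inward by $\eta>0$. If $j=0$, the $2i$ sign changes require $i+1$ atoms of $\nu$, so $i<k$; add an atom of mass $\eta$ at a new rate. In either event, use the implicit function theorem to adjust the free parameters so that $h_{\mu_\eta}-h_\mu$ vanishes at the $p$ zeros of $D$, with $\mu_\eta\to\mu$ as $\eta\to0$.

Since $\mu_\eta\ne\mu$, the zero count above applies with $\mu_\eta$ in place of $\nu$. The difference has no further zeros, and it has the sign of $D$ near $+\infty$. Its ratio to $D$ is thus positive, and it tends to zero uniformly on $\mathcal X$. So (A.9) holds again.

In both cases, (A.9) supplies the required third curve. □

**Proof of Theorem 7**

(a) The number $\kappa^+(x)$ is the smallest limit of $\kappa(\theta_j)$ along sequences with $\alpha_j+\beta_jx\to\infty$. For such a sequence, pass to a subsequence with $\theta_j/\|\theta_j\|\to(\alpha,\beta)$. The set $H=\{u:\alpha+\beta u\ge0\}$ contains $x$, and is a closed half-line or $\mathbb R$. The curves tend to $\bar g$ in the interior of $H$ and to $\underline g$ outside $H$. Since $Q$ has no atoms, dominated convergence gives

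$$\kappa(\theta_j)\to\tfrac12-P(X\in H,\,Y\ge\bar g)-P(X\notin H,\,Y\le\underline g).$$

Every such $H$ arises from $\theta_j=(j\alpha+\sqrt j,\ j\beta)$, and $\mathbb R$ is an increasing limit of half-lines. This proves the formula in (5.1), and $\kappa^-$ is treated in the same way.

Conditions (B) and (V) hold by Theorem 6(a). Condition (I) holds because $g^{-1}$ is continuous and $Q$ is not a point mass. The function $h(x,\cdot)$ has neither a maximum nor a minimum. So Theorem 1 and both corollaries apply.

(b) Fix $a$. Since the $x_i$ are distinct, the second smallest of the numbers $|\alpha+\beta x_i|$ tends to infinity with $\|\theta\|$. Thus there is a compact set containing $a$ with the following property. For $\theta$ outside it, and for all but at most one $i$, $h(x_i,\theta)$ is either above both $y_i$ and $h(x_i,a)$ or below both.

If such a $\theta$ is between $a$ and $b$, these observations have $s_ir_i(\theta)<0$. Then $M'(a,b;\theta)\ge n-2-2m>0$. By the claim in the proof of Theorem 3, $\theta\notin\operatorname{Med}'(a,b)$. Hence every set $\operatorname{Med}'(a,b)$ lies in a compact set that does not depend on the replacements. The median fit of $h(x,\theta)$ therefore stays in a compact subinterval of $(\underline g,\bar g)$. □
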